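# Edge-wise funnel couplings that work on every undirected graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-wise funnel coupling synchronizes heterogeneous agents of relative degree one without knowledge of the network. For vector outputs it was designed one component at a time, so the cross-section of each funnel is a box. We ask which convex cross-sections and which vector coupling functions can be placed on the edges of an arbitrary connected undirected graph. The answer is complete for outputs of dimension at least two and coupling functions whose direction has a strictly restoring limit at every boundary point. A family of such functions keeps the output differences in their funnels in every network if, and only if, the limit directions arise from the outer normals through one common matrix with positive definite symmetric part. In particular, the classical law with a scalar gain works on every graph exactly when the norm in the gain comes from an inner product. With the maximum norm it fails for seven integrators in $\mathbb R^3$. The method also applies to the componentwise law. A gain mismatch common to all edges is tolerated robustly exactly when it is diagonally stable. In the plane, however, an arbitrarily small rotation on some of the edges drives a suitable network to the funnel boundary in finite time.

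## 1 Introduction

Lee, Berger, Trenn, and Shim [1] showed that heterogeneous agents can be synchronized by attaching a funnel controller to each edge of a connected undirected graph. The coupling terms cancel in the average, so the collective behavior is described by the blended dynamics of [4]. Moreover, the two ends of a new edge can choose their coupling by a handshake, without knowing the rest of the network.

For vector outputs, the law in [1] applies a scalar funnel to each component. The usual choice in funnel control [3] is different: the whole error vector is multiplied by one gain, which diverges when a norm of the error reaches the funnel boundary. For node-wise coupling, both the componentwise law and a scalar gain based on the maximum norm are offered in [2, Rem. 3 of the extended version]. One might therefore expect the choice to be a matter of convenience in the edge-wise case too.

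This leads to the question of the present paper: *which vector coupling functions may two neighbors agree on, if the result has to be safe in every network?* We allow any convex cross-section of the funnel, scaled by one performance function per edge, and prove the following for outputs of dimension at least two.

- Suppose that, at the boundary, all coupling functions point along $Qn$, where $n$ is an outer normal and $Q$ is a common matrix with $Q+Q^\top\succ0$. Then every network stays inside its funnels. No potential and no monotonicity are needed.
- If the direction of each coupling function has a strictly restoring limit at every boundary point, this condition is also necessary. When it is violated, some network of single integrators with constant funnels reaches the boundary in finite time.
- Scalar gains work on all graphs exactly when all cross-sections are centered balls of one inner product. Otherwise, there is a network in which no nonnegative symmetric edge gains, even centrally computed ones, achieve consensus within the constraints.
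- The componentwise law robustly tolerates a common gain mismatch exactly when the mismatch matrix is diagonally stable. In the plane, it cannot be mixed on all graphs with a copy of itself whose output is slightly rotated.

Section 2 introduces the coupling law and the sufficient condition. Section 3 proves necessity and derives its consequences. Section 4 gives an example that can be solved by hand, and Section 5 concludes. The main tool is a graph theoretical lemma in Appendix A, which turns a matrix inequality into a finite network that fails.

Barrier couplings based on Euclidean distances are well established in connectivity maintenance [5,6]. Conditions on the *graph* for a given prescribed performance law were derived in [7] for leader-follower networks. Without funnel constraints, the tolerable mismatch between coupling functions was related to the network structure in [8]. The boundary behavior studied here is also related to oblique reflection [9]. For a fixed polyhedron, the relevant condition there is of completely-$\mathcal S$ type [10], and our networks are built to violate such a condition. Linear images of the normal are known to be well-behaved reflection directions [11,12], and our sufficient condition is a funnel version of that idea. The main contribution is the converse, which to our knowledge has no counterpart in these works. Its proof borrows the separation argument for diagonal stability from [13] (see [14] for a related test) and the perceptron cycling theorem from [15]. The use of a weighted sum of edge differences as a test function comes from [1].

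## 2 Edge-wise funnel coupling with convex cross-sections

We consider agents

$$
\dot y_i=F_i(t,y_i,z_i)+u_i,\qquad \dot z_i=Z_i(t,z_i,y_i),\qquad i=1,\dots,N, \tag{1}
$$

with outputs $y_i\in\mathbb R^m$ and internal states $z_i\in\mathbb R^{n_i}$. The known invertible gain matrices of [1] are omitted, since the coupling law cancels them. Throughout, $|\cdot|$ is the Euclidean norm and $\mathbf e_b$ is the $b$-th standard basis vector.

**Assumption 1 (Node dynamics).** The functions $F_i,Z_i$ are measurable in $t$. Uniformly in $t$, they are locally Lipschitz and locally bounded in $(y_i,z_i)$. For all initial values and all bounded measurable inputs $\tilde y_i$, the perturbed blended dynamics

$$
\dot{\bar y}=\frac1N\sum_{i=1}^NF_i(t,\bar y+\tilde y_i,z_i),\qquad \dot z_i=Z_i(t,z_i,\bar y+\tilde y_i) \tag{2}
$$

has a solution on $[t_0,\infty)$.

**Assumption 2 (Graph and performance functions).** The graph is undirected and connected, with edge set $\mathcal E$. Each edge $e$ has a bounded, continuously differentiable performance function $\psi_e:[t_0,\infty)\to(0,\infty)$ with bounded derivative.

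A *coupling function* is a pair $(K,\mu)$ with the following properties. The cross-section $K\subset\mathbb R^m$ is compact and convex with $0\in\operatorname{int}K$. The map $\mu:\operatorname{int}K\to\mathbb R^m$ is locally Lipschitz, and $|\mu(s)|\to\infty$ as $s\to\partial K$. A nonempty set $\mathcal L$ of coupling functions is called a *library*.

Each edge $e$ selects a member $(K_e,\mu_e)\in\mathcal L$ and an order $(e^-,e^+)$ of its two ends. The coupling law is

$$
\nu_e:=y_{e^+}-y_{e^-},\qquad v_e:=\mu_e\Big(\frac{\nu_e}{\psi_e(t)}\Big),\qquad u_i:=\sum_{e^-=i}v_e-\sum_{e^+=i}v_e. \tag{3}
$$

With the incidence operator $B$ defined by $(B^\top y)_e=\nu_e$, this reads $u=-Bv$. The opposite signs at the two ends express the symmetry required in [1].

If $\nu_e(t_0)\in\psi_e(t_0)\operatorname{int}K_e$ for all $e$, the closed loop has a unique maximal Carathéodory solution on some interval $[t_0,\omega)$. The *funnel objective* is

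$$
\omega=\infty\quad\text{and}\quad \nu_e(t)\in\psi_e(t)\operatorname{int}K_e\quad\text{for all } t\ge t_0,\ e\in\mathcal E. \tag{4}
$$

We call $\mathcal L$ *universal* if (4) holds for every network satisfying Assumptions 1 and 2, every selection from $\mathcal L$, and every initial value inside the funnels.

Let $N_K(p):=\{n:\langle n,z-p\rangle\le0\ \ \forall z\in K\}$ be the normal cone of $K$ at $p\in K$. For an invertible matrix $Q$, we say that $(K,\mu)$ is *$Q$-aligned* if

$$
s_k\to p\in\partial K,\quad \frac{\mu(s_k)}{|\mu(s_k)|}\to d\qquad\Longrightarrow\qquad Q^{-1}d\in N_K(p). \tag{5}
$$

A library is $Q$-aligned if all its members are. Condition (5) concerns only the limit directions of $\mu$. It places no restriction on the rate of divergence or on the values away from the boundary.

**Theorem 1 (Aligned libraries are universal).** *If $\mathcal L$ is $Q$-aligned and $Q+Q^\top\succ0$, then $\mathcal L$ is universal. If, in addition, the ratios $\psi_e/\psi_{e'}$ are bounded and the differences $F_i-F_j$ are bounded along a solution, then its coupling terms $v_e$ are bounded on $[t_0,\infty)$.*

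The proof is in Appendix B. The second statement allows $\psi_e(t)\to0$.

**Remark 1 (Componentwise law).** Let

$$
K=[-1,1]^m,\qquad \mu_\square(s):=\operatorname{col}\big(\mu^1(s^1),\dots,\mu^m(s^m)\big), \tag{6}
$$

where each $\mu^j$ is locally Lipschitz and tends to $\pm\infty$ at $\pm1$. This is the law of [1] in the case that the components on an edge share their performance function. A limit direction at $p\in\partial K$ has a zero $j$-th entry if $|p^j|<1$. Otherwise, that entry is zero or has the sign of $p^j$. Hence $\mu_\square$ is $C$-aligned for every positive diagonal matrix $C$.

**Remark 2 (Emergent behavior).** Since $\sum_iu_i=0$, the average $\bar y$ of the outputs satisfies (2) with $\tilde y_i=y_i-\bar y$. Under (4), each $|\tilde y_i(t)|$ is at most a constant times $\max_e\psi_e(t)$. These two facts underlie the comparison with the blended dynamics in [1, Sec. 3]. In particular, the blended dynamics does not depend on $Q$ or on the cross-sections.

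## 3 Alignment as a necessary condition

### 3.1 Contacts and obstructions

A *contact* of $(K,\mu)$ is a triple $(p,n,d)$ in which $p\in\partial K$, $n\in N_K(p)$ is a unit vector, and the limit

$$
d=\lim_{s\to p}\frac{\mu(s)}{|\mu(s)|}
$$

exists. Contacts $(p_a,n_a,d_a)$, $a=1,\dots,r$, of possibly different members of $\mathcal L$ form an *obstruction* if there is a symmetric matrix $S\succeq0$ such that

$$
\sum_{a=1}^rS_{ab}\langle n_a,d_b\rangle<0\qquad\text{for all } b=1,\dots,r. \tag{7}
$$

Condition (7) involves no graph. Nevertheless, it can always be realized by one.

**Theorem 2 (Finite-time contact with the boundary).** *Suppose that $\mathcal L$ has an obstruction. Then there is a connected network of integrators $\dot y_i=u_i$, coupled by (3) with members of $\mathcal L$ and $\psi_e\equiv1$, whose solutions reach the funnel boundary in finite time from a nonempty open set of initial values inside the funnels.*

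**Proof.** Adding a small multiple of the identity, we may assume $S\succ0$. Lemma A.2 provides a connected graph with node labels $x_i\in\mathbb Z^r$, edge types $b(e)\in\{1,\dots,r\}$, and weights $\xi_e>0$. They satisfy $x_{e^+}-x_{e^-}=\mathbf e_{b(e)}$. Moreover, for $P:=B\operatorname{col}(\xi_en_{b(e)})$ and some $\kappa>0$,

$$
\langle P_{e^+}-P_{e^-},d_{b(e)}\rangle\le-2\kappa\qquad\text{for all }e\in\mathcal E. \tag{8}
$$

Give each edge $e$ the coupling function to which contact $b(e)$ belongs. Let $y_i^*:=\sum_bx_i^bp_b$. At $y^*$ we have $\nu_e=p_{b(e)}$ on every edge. Thus the function

$$
W(y):=\langle P,y\rangle=\sum_e\xi_e\langle n_{b(e)},\nu_e\rangle
$$

satisfies $W(y)\le W(y^*)$ whenever $\nu_e\in K_e$ for all $e$.

By (8) and the definition of a contact, there is $\delta>0$ such that all $y$ inside the funnels with $|y-y^*|<\delta$ satisfy

$$
|v_e|\ge1,\qquad \langle P_{e^+}-P_{e^-},v_e\rangle\le-\kappa|v_e|\qquad\text{for all } e.
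$$

Since $\dot y=-Bv$, at such points we obtain

$$
\dot W=-\sum_e\langle P_{e^+}-P_{e^-},v_e\rangle\ge\kappa\sum_e|v_e|\ge\kappa\max\{1,\tfrac12|\dot y|\}. \tag{9}
$$

Consider the initial values inside the funnels with $|y-y^*|<\delta/2$ and $W(y^*)-W(y)<\kappa\delta/4$. This set is open, and it contains $(1-\varepsilon)y^*$ for small $\varepsilon>0$. By (9), a solution starting there travels a length less than $\delta/2$ while it is in the $\delta$-ball around $y^*$. Hence it never leaves this ball, and (9) gives $\omega-t_0\le\delta/4$. Having finite length, the solution converges as $t\to\omega$. By maximality, its limit lies on the funnel boundary. $\square$

The absence of obstructions is very restrictive. Call a set $\mathcal C$ of contacts *linked* if, for all $a,b\in\mathcal C$, there is a chain $a=a_0,\dots,a_l=b$ in $\mathcal C$ with $\langle n_{a_{k+1}},d_{a_k}\rangle\ne0$ for every $k$.

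**Lemma 1 (Common matrix).** *Let $\mathcal C$ be a linked set of contacts whose normals span $\mathbb R^m$. If $\mathcal C$ contains no obstruction, there is a matrix $Q$ with $Q+Q^\top\succeq0$ such that $Qn$ is a positive multiple of $d$ for every $(p,n,d)\in\mathcal C$.*

The proof is in Appendix C.

### 3.2 Regular coupling functions

We call $(K,\mu)$ *regular* if, at every $p\in\partial K$, the limit $d(p):=\lim_{s\to p}\mu(s)/|\mu(s)|$ exists and

$$
\langle n,d(p)\rangle>0\qquad\text{for all } n\in N_K(p)\setminus\{0\}.
$$

This says that an isolated edge is pushed strictly back into its funnel, which is the property behind the usual argument for a single funnel controller. Networks require much more.

**Theorem 3 (Classification).** *Let $m\ge2$, and let all members of $\mathcal L$ be regular. The following are equivalent:*

*(a) $\mathcal L$ is universal.*

*(b) $\mathcal L$ has no obstruction.*

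*(c) $\mathcal L$ is $Q$-aligned for some $Q$ with $Q+Q^\top\succ0$.*

*In this case, each cross-section has a unique unit normal at every boundary point, and $Q$ is unique up to a positive factor.*

**Proof.** Theorem 1 gives (c)$\Rightarrow$(a), and Theorem 2 gives (a)$\Rightarrow$(b).

Assume (b), and let $\mathcal C$ be the set of all contacts of all members. Every unit vector $n$ is a normal of every cross-section, namely at a maximizer of $\langle n,\cdot\rangle$. In particular, the normals span $\mathbb R^m$.

We show that $\mathcal C$ is linked. For a fixed member, the boundary limit $d(\cdot)$ is continuous. By compactness, $\langle n,d(p)\rangle$ has a positive lower bound over its contacts. Hence $\langle n',d(p)\rangle>0$ whenever $n'$ is a unit normal at $p'$ and $|p-p'|$ is below a fixed threshold. Since $m\ge2$, the boundary $\partial K$ is connected, so the contacts of one member are linked. From a contact $(p,n,d)$ we can pass to any other member by choosing one of its contacts with normal $d$.

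Let $Q$ be given by Lemma 1. Each unit vector $n$ belongs to a contact, so $\langle n,Qn\rangle$ is a positive multiple of $\langle n,d\rangle>0$. Thus $Q+Q^\top\succ0$. Moreover, every unit normal at $p$ is a positive multiple of $Q^{-1}d(p)$. This proves (c) and the uniqueness of the normal.

If $\mathcal L$ is also $Q'$-aligned, then $(Q')^{-1}Q$ maps every nonzero vector to a positive multiple of itself. It is therefore a positive multiple of the identity. $\square$

**Corollary 1 (Scalar gains).** *Let $m\ge2$, and let every member of $\mathcal L$ have the form $\mu(s)=k(s)s$ with a scalar gain $k(s)>0$. Then $\mathcal L$ is universal if, and only if, there is one symmetric matrix $A\succ0$ such that every cross-section has the form $\{s:s^\top As\le c\}$ with some $c>0$.*

*If there is no such $A$, there are a connected network of integrators with cross-sections from $\mathcal L$, and a nonempty open set of initial values with $\nu_e\in\operatorname{int}K_e$, for which the following holds. No locally integrable gains $k_e(t)\ge0$, used as $v_e=k_e(t)\nu_e$, keep every $\nu_e(t)$ in $K_e$ and achieve $\nu_e(t)\to0$.*

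**Proof.** Each member is regular with $d(p)=p/|p|$, because $0\in\operatorname{int}K$. If $A$ exists, then $\mathcal L$ is $A^{-1}$-aligned, hence universal.

Conversely, let $\mathcal L$ be universal, and put $A:=Q^{-1}$ with $Q$ from Theorem 3. Then $A+A^\top\succ0$, and $Ap$ is normal to $K$ at every $p\in\partial K$. For orthonormal vectors $a,b$, let $p(\tau)$ traverse the closed convex curve $\partial K\cap\operatorname{span}\{a,b\}$ once. Almost everywhere, $\langle Ap,\dot p\rangle=0$. The symmetric part of $A$ contributes nothing to the integral over a closed curve, so

$$
0=\oint\langle Ap,\dot p\rangle\,d\tau=\pm\langle(A-A^\top)a,b\rangle\,\operatorname{area}\big(K\cap\operatorname{span}\{a,b\}\big).
$$

Hence $A$ is symmetric, and $p^\top Ap$ is constant on each such curve. Any two points of $\partial K$ lie on a common curve. This proves the first statement.

If there is no such $A$, Theorem 3 gives an obstruction. Take the network from the proof of Theorem 2. The direction $\nu_e/|\nu_e|$ does not depend on the gains. Therefore, for small $\delta$, the inequality $\dot W\ge\kappa|\dot y|/2$ holds in the $\delta$-ball around $y^*$ for arbitrary $k_e(t)\ge0$. Choose $\delta$ so small that every $\nu_e$ is bounded away from zero in this ball. As before, a solution from the indicated initial values cannot leave the ball while it respects the constraints. $\square$

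For example, given a norm $\|\cdot\|$ on $\mathbb R^m$, the law $\mu(s)=s/(1-\|s\|)$ is universal exactly when the norm comes from an inner product.

**Remark 3 (Plug-and-play).** By the uniqueness in Theorem 3, two universal regular libraries can be merged into a universal library exactly when their matrices are proportional. For instance, scalar gains based on two non-proportional inner products are each safe in every network, but their combination is not. A handshake may thus choose any $Q$-aligned coupling function and any performance function that admits the current output difference, but $Q$ has to be a convention of the whole network. This convention needs no information about the graph, its size, or the node dynamics.

### 3.3 The componentwise law

The law (6) is not regular for $m\ge2$, since its direction has no limit at the corners. Theorem 2 and Lemma 1 still apply, because they use only the contacts that exist. We consider an unmodeled invertible matrix $D$ acting on the coupling term, so that $\mu_\square$ becomes $D\mu_\square$. Call $D$ *diagonally stable* if $DC+CD^\top\succ0$ for some positive diagonal matrix $C$.

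**Corollary 2 (Gain mismatch).**

*(a) If $D$ is diagonally stable, then $\{D\mu_\square\}$ is universal. Otherwise, $\{(D-\varepsilon I)\mu_\square\}$ has an obstruction for all sufficiently small $\varepsilon>0$. Hence the interior of the set of matrices $D$ for which $\{D\mu_\square\}$ is universal is exactly the set of diagonally stable matrices.*

*(b) Let $m=2$, and let $R_\varepsilon$ be the rotation by an angle $\varepsilon\in(0,\pi/2)$. Then $\{\mu_\square\}$ and $\{R_\varepsilon\mu_\square\}$ are universal, but $\{\mu_\square,R_\varepsilon\mu_\square\}$ has an obstruction.*

**Proof.** (a) By Remark 1, $D\mu_\square$ is $DC$-aligned for every positive diagonal $C$. Theorem 1 gives the first claim.

If $D$ is not diagonally stable, the convex set of matrices $DC+CD^\top$, with $C\succeq0$ diagonal of trace one, misses the open cone of positive definite matrices. Separation, as in [13], gives a symmetric $S\succeq0$, $S\ne0$, with $\sum_aS_{ab}D_{ab}\le0$ for all $b$. Discard the indices with $S_{bb}=0$, whose rows and columns in $S$ vanish. For the remaining indices,

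$$
\sum_aS_{ab}(D-\varepsilon I)_{ab}\le-\varepsilon S_{bb}<0.
$$

For small $\varepsilon>0$, the matrix $D-\varepsilon I$ is invertible. The last inequality then gives (7) for the contacts with $p_b=n_b=\mathbf e_b$ and $d_b$ the unit vector along $(D-\varepsilon I)\mathbf e_b$. The final claim follows from Theorem 2, since diagonal stability is an open condition.

(b) Both $I$ and $R_\varepsilon$ are diagonally stable, with $C=I$. The mixed library has four contacts with $(n,d)=(\mathbf e_j,\mathbf e_j)$ and $(n,d)=(\mathbf e_j,R_\varepsilon\mathbf e_j)$, $j=1,2$. They are linked, because no entry of $R_\varepsilon$ vanishes. If they contained no obstruction, Lemma 1 would make $Q\mathbf e_1$ a positive multiple of both $\mathbf e_1$ and $R_\varepsilon\mathbf e_1$. This is impossible. $\square$

## 4 An example

The networks of Theorem 2 may be large, but for the maximum norm a small one suffices. Consider seven integrators in $\mathbb R^3$ on a star, with $t_0=0$, $\psi_e\equiv1$, and

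$$
K=[-1,1]^3,\qquad \mu(s)=\frac{s}{1-\|s\|_\infty}.
$$

The center starts at the origin. Two leaves start at each of the points

$$
0.97\,(1,-1,-1),\qquad 0.97\,(-1,1,-1),\qquad 0.97\,(-1,-1,1).
$$

By symmetry and uniqueness, the differences between the leaves and the center remain the permutations of a vector $(\alpha,-\beta,-\beta)$. All edges therefore have the same gain $k(t)\ge1$. In the time variable $\tau=\int_0^tk$, the closed loop becomes

$$
\frac{d}{d\tau}(\alpha+\beta)=-(\alpha+\beta),\qquad \frac{d}{d\tau}(\alpha-2\beta)=-7(\alpha-2\beta).
$$

Consequently,

$$
\alpha=\frac{0.97}{3}\big(4e^{-\tau}-e^{-7\tau}\big).
$$

At $\tau=0.1$ this expression exceeds $1.009$. Since $\tau\ge t$, the solution reaches the funnel boundary before $t=0.1$.

The reason is that, in the coordinate where one pair of leaves is critical, the other four leaves pull the center away from that pair. Raising the common gain only speeds up this motion. With the same cube and the same initial values, the componentwise law (6) achieves (4).

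## 5 Conclusion

For outputs of dimension at least two, a library of regular coupling functions works on all connected undirected graphs exactly when its boundary directions come from the normals through one common matrix with positive definite symmetric part. The same sufficient condition covers the componentwise design of [1], and its necessity rules out scalar gains for every norm that is not induced by an inner product. We have not classified all non-regular libraries, nor estimated the smallest network that exposes a given misalignment.

## References

[1] J. G. Lee, T. Berger, S. Trenn, and H. Shim, "Edge-wise funnel output synchronization of heterogeneous agents with relative degree one," arXiv:2110.05330, 2021.

[2] J. G. Lee, S. Trenn, and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," *Automatica*, vol. 141, p. 110276, 2022. Extended version: arXiv:2012.14580.

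[3] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM: Control Optim. Calc. Var.*, vol. 7, pp. 471–493, 2002.

[4] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," *Automatica*, vol. 117, p. 108952, 2020.

[5] M. Ji and M. Egerstedt, "Distributed coordination control of multiagent systems while preserving connectedness," *IEEE Trans. Robot.*, vol. 23, no. 4, pp. 693–703, 2007.

[6] E. Restrepo, A. Loría, I. Sarras, and J. Marzat, "Edge-based strict Lyapunov functions for consensus with connectivity preservation over directed graphs," *Automatica*, 2021.

[7] F. Chen and D. V. Dimarogonas, "On topological conditions for enabling transient control in leader-follower networks," arXiv:2312.03246, 2023.

[8] D. M. N. Maia, T. Pereira, and E. E. N. Macau, "Persistence of network synchronization under nonidentical coupling functions," arXiv:1511.08065, 2015.

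[9] P. Dupuis and H. Ishii, "SDEs with oblique reflection on nonsmooth domains," *Ann. Probab.*, vol. 21, no. 1, pp. 554–580, 1993.

[10] J. G. Dai and R. J. Williams, "Existence and uniqueness of semimartingale reflecting Brownian motions in convex polyhedrons," *Theory Probab. Appl.*, vol. 40, pp. 1–40, 1995.

[11] A. M. Gassous, A. Răşcanu, and E. Rotenstein, "Stochastic variational inequalities with oblique subgradients," *Stochastic Process. Appl.*, vol. 122, pp. 2668–2700, 2012.

[12] M. Fradon, "Stochastic differential equations on domains defined by multiple constraints," *Electron. Commun. Probab.*, vol. 18, no. 26, pp. 1–13, 2013.

[13] G. P. Barker, A. Berman, and R. J. Plemmons, "Positive diagonal solutions to the Lyapunov equations," *Linear Multilinear Algebra*, vol. 5, pp. 249–256, 1978.

[14] J. F. B. M. Kraaijevanger, "A characterization of Lyapunov diagonal stability using Hadamard products," *Linear Algebra Appl.*, vol. 151, pp. 245–254, 1991.

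[15] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, vol. 26, pp. 229–235, 1970.

## A Graph theoretical lemmas

Fix a symmetric matrix $S\succ0$ of size $r$. Write $\langle x,x'\rangle_S:=x^\top Sx'$, with norm $\|\cdot\|_S$. For $\theta\ge0$, a *$\theta$-chain* is a finite sequence in $\mathbb R^r$ with

$$
x_{k+1}=x_k+f_k,\qquad f_k\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_r\},\qquad \langle x_k,f_k\rangle_S\le\theta.
$$

The first lemma is a form of the perceptron cycling theorem [15]. We include a proof of the version that we need.

**Lemma A.1.** *There is a constant $C=C(S,\theta)$ such that $\|x_k\|_S^2\le\|x_0\|_S^2+C$ along every $\theta$-chain.*

**Proof.** We use induction on the set $I\subset\{1,\dots,r\}$ of directions that the chain may use. The case $I=\emptyset$ is trivial. Let $\pi_I$ be the $S$-orthogonal projection onto $\operatorname{span}\{\mathbf e_b:b\in I\}$. Along the chain, $x_k-\pi_Ix_k$ is constant, and $(\pi_Ix_k)$ is again a $\theta$-chain. We may therefore assume $x_k=\pi_Ix_k$.

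Cut the chain into consecutive blocks, each ending as soon as it has used all directions in $I$. A remainder that omits some direction may be left at the end. A single step changes $\|x\|_S^2$ by

$$
2\langle x_k,f_k\rangle_S+\|f_k\|_S^2\le2\theta+\max_bS_{bb}.
$$

A block without its last step omits a direction. By the induction hypothesis, there is thus $C_1\ge0$ such that no consecutive part of a block, or of the remainder, increases $\|x\|_S^2$ by more than $C_1$. Put $T:=\theta+C_1+\max_bS_{bb}$.

Suppose that a block has a step with $|\langle x_k,f_k\rangle_S|>T$. Then $\langle x_k,f_k\rangle_S<-T$, so this step decreases $\|x\|_S^2$ by at least $2C_1$. The whole block therefore does not increase $\|x\|_S^2$.

Otherwise, $|\langle x_k,f_k\rangle_S|\le T$ throughout the block. List the directions as $b_1,\dots,b_n$ in order of first use. Let $I_j:=\{b_1,\dots,b_j\}$, and let $x^{(j)}$ be the point from which $b_j$ is first used. We claim that $\pi_{I_j}x^{(j)}$ is bounded in terms of $S$ and $\theta$.

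For $j=1$, this follows from $|\langle x^{(1)},\mathbf e_{b_1}\rangle_S|\le T$. Suppose that it holds for some $j<n$. Between $x^{(j)}$ and $x^{(j+1)}$, only directions in the proper subset $I_j$ occur. The induction hypothesis, applied to the projected chain, bounds $\pi_{I_j}x^{(j+1)}$. Together with $|\langle x^{(j+1)},\mathbf e_{b_{j+1}}\rangle_S|\le T$, this bounds $\pi_{I_{j+1}}x^{(j+1)}$, proving the claim.

The block ends one step after $x^{(n)}=\pi_Ix^{(n)}$. Its endpoint thus satisfies $\|x\|_S^2\le C_2$ for some $C_2=C_2(S,\theta)$.

Combining the two cases, $\|x\|_S^2\le\max\{\|x_0\|_S^2,C_2\}$ at the end of every block. The lemma follows with $C=C_1+C_2$. $\square$

**Lemma A.2.** *Let $n_a,d_a\in\mathbb R^m$, $a=1,\dots,r$, and $S\succ0$ satisfy (7). Then there is a finite connected graph with ordered edges $(e^-,e^+)$, node labels $x_i\in\mathbb Z^r$, edge types $b(e)$, and weights $\xi_e>0$ such that, with $P:=B\operatorname{col}(\xi_en_{b(e)})$, every edge satisfies*

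$$
x_{e^+}-x_{e^-}=\mathbf e_{b(e)},\qquad \langle P_{e^+}-P_{e^-},d_{b(e)}\rangle<0.
$$

**Proof.** If $P$ at a node with label $x$ were equal to $\sum_a(Sx)_an_a$, the required inequality would be exactly (7). We approximate this situation on a finite part of the lattice, with a Gaussian number of nodes at each lattice point.

*Step 1: a finite set of labels.* Let $\sigma>0$ be large, with $\theta:=\sigma^2\ge\max_bS_{bb}$. Let $X\subset\mathbb Z^r$ be the set of endpoints of $\theta$-chains starting at $0$. It is finite by Lemma A.1, and it is connected by lattice edges.

Along a line $x+\mathbb Z\mathbf e_b$, the value $(Sx)_b$ grows by $S_{bb}$ per step. A forward step is allowed if $(Sx)_b\le\theta$, and a backward step is allowed if $(Sx)_b\ge-\theta$. From any point of the line, a chain can therefore reach and traverse the nonempty window where $|(Sx)_b|\le\theta$. Consequently, for $x\in X$, the set

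$$
X_b(x):=X\cap(x+\mathbb Z\mathbf e_b)
$$

consists of consecutive points of the line and contains this window.

*Step 2: means along lines.* Let $w(x):=\exp(-x^\top Sx/(2\sigma^2))$. Let $\eta_b(x)$ be the $w$-weighted mean of $(Sx')_b$ over $x'\in X_b(x)$. We claim that

$$
\max_{b,\ x\in X}|\eta_b(x)|=O(1/\sigma)\qquad\text{as }\sigma\to\infty. \tag{A.1}
$$

On the line, $x'^\top Sx'$ equals a constant plus $(Sx')_b^2/S_{bb}$. In the variable $\chi:=(Sx')_b/(\sigma\sqrt{S_{bb}})$, the weight is thus proportional to $\exp(-\chi^2/2)$. The points of the line form an arithmetic progression with spacing $h:=\sqrt{S_{bb}}/\sigma$, and $X_b(x)$ contains all of them with $|\chi|\le1/h$.

The error bound for the trapezoidal rule is

$$
\Big|h\sum_{k\in\mathbb Z}g(\chi_0+kh)-\int_{\mathbb R}g\Big|\le\frac{h^2}{8}\int_{\mathbb R}|g''|.
$$

We apply it to $g(\chi)=\exp(-\chi^2/2)$ and $g(\chi)=\chi\exp(-\chi^2/2)$. The terms with $|\chi|>1/h$ have an exponentially small absolute sum. Hence, uniformly over all lines,

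$$
h\sum_{X_b(x)}\exp(-\chi^2/2)=\sqrt{2\pi}+O(h^2),\qquad h\sum_{X_b(x)}\chi\exp(-\chi^2/2)=O(h^2).
$$

This gives $\eta_b(x)=O(\sigma h^2)$, which is (A.1).

Define $\phi_a(x):=(Sx)_a-\eta_a(x)$ and $\bar P(x):=\sum_a\phi_a(x)n_a$. If $x$ and $x+\mathbf e_b$ belong to $X$, then

$$
\langle\bar P(x+\mathbf e_b)-\bar P(x),d_b\rangle=\sum_aS_{ab}\langle n_a,d_b\rangle+O(1/\sigma). \tag{A.2}
$$

By (7), we can fix $\sigma$ so that all these numbers are negative.

*Step 3: positive flows.* If $x,x+\mathbf e_b\in X$, put

$$
\zeta(x,b):=\sum_{k\ge1,\ x+k\mathbf e_b\in X}w(x+k\mathbf e_b)\,\phi_b(x+k\mathbf e_b).
$$

Otherwise, put $\zeta(x,b):=0$. On $X_b(x)$, the function $\phi_b$ is strictly increasing and has weighted sum zero. Hence $\zeta(x,b)>0$ on every lattice edge of $X$. Moreover,

$$
\zeta(x-\mathbf e_b,b)-\zeta(x,b)=w(x)\phi_b(x)\qquad\text{for all }x\in X, \tag{A.3}
$$

including the two ends of $X_b(x)$.

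*Step 4: the graph.* For $L>0$, create $q(x):=\lceil Lw(x)\rceil$ nodes with label $x$ for each $x\in X$. Whenever $x,x+\mathbf e_b\in X$, join every node $e^-$ with label $x$ to every node $e^+$ with label $x+\mathbf e_b$. Give this edge the type $b$ and the weight

$$
\xi_e:=\frac{L\,\zeta(x,b)}{q(x)\,q(x+\mathbf e_b)}>0.
$$

The graph is connected, since $X$ is connected and has more than one point. By (A.3), a node $i$ with label $x$ satisfies

$$
P_i=\frac{L}{q(x)}\sum_a\big(\zeta(x-\mathbf e_a,a)-\zeta(x,a)\big)n_a=\frac{Lw(x)}{q(x)}\,\bar P(x).
$$

As $L\to\infty$, the factor $Lw(x)/q(x)$ tends to one for each of the finitely many labels. The strict inequalities obtained from (A.2) therefore hold for $P$ when $L$ is large. $\square$

## B Proof of Theorem 1

Fix the graph and its finitely many coupling functions. Put

$$
s_e:=\nu_e/\psi_e,\qquad \lambda_e:=Q^{-1}\mu_e(s_e),\qquad \ell:=\sum_e|\lambda_e|.
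$$

With $R:=B^\top(I_N\otimes Q)B$ and $g:=B^\top\operatorname{col}(F_i)$, the edge differences satisfy

$$
\dot\nu=g(t)-R\lambda,\qquad \nu\in\operatorname{range}B^\top. \tag{B.1}
$$

Fix $C\ge1$. Call a solution of (B.1) on a compact interval *admissible* if it stays inside the funnels and

$$
|g|\le C,\qquad 1/C\le\psi_e\le C,\qquad |\dot\psi_e|\le C.
$$

Different admissible solutions may have different functions $g$ and $\psi_e$.

We begin with three inequalities. If $\nu\in\operatorname{range}B^\top$ and $\nu_e\in CK_e$ for all $e$, then $\nu=B^\top y$ for some $y$ of uniformly bounded norm. Since $\langle\lambda,\nu\rangle=\langle B\lambda,y\rangle$ and $Q+Q^\top\succ0$, there is $c>0$ such that

$$
\langle\lambda,R\lambda\rangle\ge c\,\langle\lambda,\nu\rangle^2\qquad\text{for all such }\nu\text{ and all vectors }\lambda. \tag{B.2}
$$

Next, for every $\varepsilon>0$ there is $M_\varepsilon\ge0$ with

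$$
\langle\lambda_e,z-s_e\rangle\le\varepsilon|\lambda_e|+M_\varepsilon\qquad\text{for all }s_e\in\operatorname{int}K_e,\ z\in K_e. \tag{B.3}
$$

Indeed, violations with constants tending to infinity would force $|\lambda_e|\to\infty$. Along a subsequence, $s_e$ would tend to some $p\in\partial K_e$, and $\lambda_e/|\lambda_e|$ would tend to some $n$ with $\langle n,z-p\rangle\ge\varepsilon$ for a point $z\in K_e$. This contradicts (5).

Finally, let every $K_e$ contain the closed ball of radius $\rho>0$ around zero. Apply (B.3) with $\varepsilon=\rho/2$ and, when $\lambda_e\ne0$, with $z=\rho\lambda_e/|\lambda_e|$. Multiplying by $\psi_e$ and summing over $e$ gives

$$
\langle\lambda,\nu\rangle\ge c_0\ell-M_0,\qquad c_0:=\rho/(2C), \tag{B.4}
$$

along all admissible solutions, for some constant $M_0$.

**Claim 1.** *For every $\delta>0$ there is $h>0$ such that $\int\ell\,dt\le\delta$ for every admissible solution on an interval of length at most $h$.*

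Suppose not. After shortening the intervals, there are admissible solutions $\nu^k$ on intervals of length $h_k\to0$ with $\int(1+\ell^k)\,dt=\delta$. Use $\tau=\int(1+\ell^k)\,dt\in[0,\delta]$ as time, and set $\alpha^k:=1/(1+\ell^k)$ and $\Lambda^k:=\alpha^k\lambda^k$. Then

$$
\frac{d\nu^k}{d\tau}=\alpha^kg^k-R\Lambda^k,\qquad \sum_e|\Lambda_e^k|=1-\alpha^k,\qquad \int_0^\delta\alpha^k\,d\tau=h_k.
$$

Along a subsequence, $\nu^k\to\nu$ uniformly, $\Lambda^k\to\Lambda$ weakly in $L^2$, and each $\psi_e^k$ tends uniformly to a constant $\psi_e$. The limit $\nu$ is Lipschitz and satisfies $d\nu/d\tau=-R\Lambda$ and $\nu_e(\tau)\in\psi_eK_e$.

Multiply (B.3) and (B.4) by $\alpha^k$ and integrate over an arbitrary subinterval. Let $k\to\infty$, and then $\varepsilon\to0$. Using a countable dense set of points $z$, we obtain, for almost all $\tau$,

$$
\Lambda_e(\tau)\in N_{K_e}\big(\nu_e(\tau)/\psi_e\big),\qquad \langle\Lambda(\tau),\nu(\tau)\rangle\ge c_0.
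$$

The first relation shows that $\tau'\mapsto\langle\Lambda(\tau),\nu(\tau')\rangle$ has a maximum at $\tau'=\tau$. Its derivative there vanishes for almost all $\tau\in(0,\delta)$, so $\langle\Lambda,R\Lambda\rangle=0$ almost everywhere. By (B.2), however, $\langle\Lambda,R\Lambda\rangle\ge cc_0^2$. This contradiction proves Claim 1.

**Claim 2.** *For every $h_0>0$ there is $M$ such that $\ell(T)\le M$ for every admissible solution on an interval $[T-h_0,T]$.*

Suppose not, and shift time so that $\ell^k(0)\to\infty$ for admissible solutions on $[-h_0,0]$. Along a subsequence, $s_e^k(0)\to p_e\in K_e$ and $\psi_e^k(0)\to\psi_e^*$. At least one $p_e$ lies on $\partial K_e$. Put $\nu_e^*:=\psi_e^*p_e$ and

$$
h_k:=\frac1k+|\nu^k(0)-\nu^*|+\max_e|\psi_e^k(0)-\psi_e^*|,\qquad J_k:=\int_{-h_k}^0\ell^k\,dt,
$$

for $k$ so large that $h_k\le h_0$. Since $h_k\to0$, Claim 1 gives $J_k\to0$. By (B.1), $s_e^k(t)\to p_e$ uniformly for $t\in[-h_k,0]$. The minimum of $\ell^k$ on this interval thus tends to infinity, and so $h_k/J_k\to0$.

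Along a further subsequence, $J_k^{-1}\int_{-h_k}^0\lambda^k\,dt$ converges to a vector $\Lambda$. Integrating (B.3), (B.4), and (B.1) over $[-h_k,0]$ and dividing by $J_k$ gives

$$
\Lambda_e\in N_{K_e}(p_e),\qquad \langle\Lambda,\nu^*\rangle\ge c_0,\qquad \frac{\nu^k(0)-\nu^k(-h_k)}{J_k}\to-R\Lambda.
$$

By the first relation and the choice of $h_k$,

$$
\langle\Lambda,\nu^k(-h_k)\rangle\le\sum_e\psi_e^k(-h_k)\langle\Lambda_e,p_e\rangle=\langle\Lambda,\nu^k(0)\rangle+O(h_k).
$$

Dividing by $J_k$ and passing to the limit yields $\langle\Lambda,R\Lambda\rangle\le0$. This again contradicts (B.2), and Claim 2 follows.

Now consider a maximal solution of (1) and (3), and assume $\omega<\infty$. By connectivity, the errors $\tilde y_i=y_i-\bar y$ are bounded on $[t_0,\omega)$. Extend them by zero. By Assumption 1, $(\bar y,z_1,\dots,z_N)$ is the restriction of a global solution of (2). Hence all states, and therefore $g$, are bounded on $[t_0,\omega)$.

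The solution is thus admissible on every compact subinterval, with one constant $C$. Claim 2 with $h_0=(\omega-t_0)/2$ shows that $\ell$ is bounded on $[t_0,\omega)$. Each $s_e$ then stays in a compact subset of $\operatorname{int}K_e$, so the solution extends beyond $\omega$. This contradiction proves (4).

For the second statement, fix an edge $e_0$ and choose $h_0>0$ with $h_0\sup|\dot\psi_{e_0}|\le1/2$. For $T\ge t_0+h_0\sup\psi_{e_0}$, put $a:=\psi_{e_0}(T)$ and consider

$$
\hat\nu(t):=\frac{\nu(T+at)}{a},\qquad \hat\psi_e(t):=\frac{\psi_e(T+at)}{a},\qquad t\in[-h_0,0].
$$

These functions satisfy (B.1) with the drift $g(T+at)$ and with unchanged values of $\lambda$. We have $\hat\psi_{e_0}\in[1/2,3/2]$. The ratios and derivatives of the performance functions are bounded independently of $T$, and so is the drift. All rescaled solutions are therefore admissible with one constant $C$, and Claim 2 bounds $\ell(T)$ independently of $T$. On the remaining compact time interval, $\ell$ is continuous and hence bounded. $\square$

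## C Proof of Lemma 1

Let $\mathcal T\subset\mathcal C$ be finite. After enlarging it, we may assume that its normals span $\mathbb R^m$. After adding a chain for each ordered pair of its elements, we may also assume that $\mathcal T$ is itself linked.

For $c$ in the unit simplex of $\mathbb R^{\mathcal T}$, define the symmetric matrix

$$
H(c)_{ab}:=c_b\langle n_a,d_b\rangle+c_a\langle n_b,d_a\rangle.
$$

Suppose that no $H(c)$ is positive semidefinite. Strict separation of this compact convex family from the positive semidefinite cone gives a symmetric $S\succeq0$ with $\operatorname{tr}(SH(c))<0$ for all $c$. At the vertices of the simplex, this is (7). Since there is no obstruction, $H:=H(c)\succeq0$ for some $c$.

If $c_b=0$, then $H_{bb}=0$, and hence $H_{ab}=c_a\langle n_b,d_a\rangle=0$ for all $a$. In other words,

$$
c_a>0\ \text{ and }\ \langle n_b,d_a\rangle\ne0\qquad\Longrightarrow\qquad c_b>0. \tag{C.1}
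$$

Since $\mathcal T$ is linked and $c\neq0$, all entries of $c$ are positive.

For $x\in\mathbb R^{\mathcal T}$, put $\hat n(x):=\sum_ax_an_a$ and $\hat d(x):=\sum_ax_ac_ad_a$. Then

$$
z^\top Hx=\langle\hat n(z),\hat d(x)\rangle+\langle\hat n(x),\hat d(z)\rangle.
$$

If $\hat n(x)=0$, then $x^\top Hx=0$, so $Hx=0$. It follows that $\langle\hat n(z),\hat d(x)\rangle=0$ for all $z$. Since the normals span $\mathbb R^m$, we get $\hat d(x)=0$.

Thus $Q\hat n(x):=\hat d(x)$ defines a nonzero matrix $Q$. It satisfies $Qn_a=c_ad_a$ and $2\langle\hat n(x),Q\hat n(x)\rangle=x^\top Hx\ge0$. After normalization, we have shown that the compact set

$$
\big\{Q:\ |Q|=1,\ \ Q+Q^\top\succeq0,\ \ Qn_a\in[0,\infty)\,d_a\ \text{ for all }a\in\mathcal T\big\}
$$

is nonempty for every finite $\mathcal T\subset\mathcal C$. By the finite intersection property, one matrix $Q$ belongs to all these sets.

For this matrix, write $Qn_a=c_ad_a$ with $c_a\ge0$, $a\in\mathcal C$. Some $c_a$ is positive, because $Q\ne0$ and the normals span $\mathbb R^m$. If $c_b=0$, then $\langle n_b,(Q+Q^\top)n_b\rangle=0$. Semidefiniteness gives $Q^\top n_b=-Qn_b=0$, and so

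$$
c_a\langle n_b,d_a\rangle=\langle Q^\top n_b,n_a\rangle=0\qquad\text{for all }a\in\mathcal C.
$$

Hence (C.1) holds on all of $\mathcal C$. Since $\mathcal C$ is linked, every $c_a$ is positive. $\square$
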